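# Concentration of Stochastic Gradient Descent without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does the output of stochastic gradient descent (SGD) vary from run to run? After $T$ steps of size $\eta$, the standard variance bounds are $\eta^2T$ for convex losses and $\eta/\mu$ for $\mu$-strongly convex ones. Neither is informative for an ill-conditioned problem at the usual step size $\eta=T^{-1/2}$. We determine the answer for smooth exp-concave losses. Up to absolute constants, the worst-case variance of a 1-Lipschitz function of the iterate is
$$\min\{\eta^2G^2T,\ \eta/\alpha+\eta^2G^2\sqrt T\},$$
where $G$ bounds the gradients and $\alpha$ is the curvature constant supplied by exp-concavity. The upper bound comes from a transport inequality that holds in every dimension, with any convex constraint and with discrete data. We apply it to logistic regression whenever $T\le\eta^{-2}$ or the smallest Hessian eigenvalue is at least $\eta$. After centering and scaling by $\eta^{-1/2}$, every one-dimensional marginal of the iterate is within $O(\sqrt\eta)$ of an explicit Gaussian. In the second case we also expand the stationary mean and covariance. The constants depend on neither the dimension nor the condition number.

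## 1 Introduction

SGD with a constant step size $\eta$ does not converge to a point. Its iterates form a Markov chain that keeps fluctuating. For a fixed strongly convex problem and $\eta\to0$, the fluctuations are Gaussian and of size $\sqrt\eta$ [16, 4]. Many learning problems lie outside this regime, because their dimension is large and their smallest Hessian eigenvalue is no larger than the step size. This paper studies the fluctuations in such problems.

**A motivating example.** Run logistic regression on feature vectors of norm at most one in $\mathbb R^d$, for $T$ steps with $\eta=T^{-1/2}$. The Hessian has trace at most $1/4$, so its smallest eigenvalue $\mu$ is at most $1/(4d)$. It is far smaller if some features are rare. Now repeat the training with independent data. Do the two models make nearly the same prediction at a given test point, even one that is atypical of the training distribution?

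**Approaches that fall short.** Replacing one sample moves the final iterate by $O(\eta)$ [10]. Summing squared influences bounds the variance by $\eta^2T$, which is a constant in the example. Contraction arguments give $\eta/\mu$ [5, 15], which is no better once $d\ge\sqrt T$.

Both arguments allow the largest noise to act in the flattest direction. In regression this does not happen: a sample injects noise along its feature vector, and it contracts the iterate along the same vector.

**Challenges.** For least squares, this balance can be read off a closed recursion for the covariance matrix [3]. Other losses have no such recursion. One cannot simply linearize either, because the distance between the iterate and its mean can be of order one. Finally, the data may be discrete, so no Poincaré or Talagrand inequality for the noise is available.

**Questions of interest.** (a) What is the worst-case size of the fluctuations when strong convexity is replaced by exp-concavity? (b) For logistic regression, are the fluctuations Gaussian, with an error that is uniform in the dimension and the conditioning? (c) Do the expansions of the stationary distribution known for strongly convex problems hold with the same uniformity?

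**Our contributions.**

*Optimal Concentration.* Theorem 1 is a transport inequality for the trajectory of SGD. It bounds the variance of every 1-Lipschitz function of the iterate by $O(\eta/\alpha+\eta^2G^2\sqrt T)$. Theorem 2 shows that this bound, combined with the classical one, is optimal in all four parameters. In the example, if the optimum has bounded norm, the two predictions differ by $O(T^{-1/4})$.

*Gaussian Approximation.* For unprojected and possibly misspecified logistic regression, Theorem 3 gives concentration at scale $\sqrt\eta$. It also converts any bound on the expected excess risk of averaged SGD into a high-probability bound, at the cost of a factor 2 and an additive $O(\log(1/\delta)/T)$. Theorem 4 gives the Gaussian approximation. The constants depend only on the norms of the optimum and the initial point.

*The Stationary Distribution.* Theorem 5 describes the stationary mean, covariance and marginals whenever $\mu\ge\eta$. It shows that the classical Gaussian approximation, centered at the optimum, has worst-case error of exact order $\sqrt{\eta/\mu}$. An explicit shift of the center reduces the error to $O(\sqrt\eta)$.

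| | Setting | Guarantee |
|---|---|---|
| Stability [10] | Smooth, convex | Variance $\eta^2T$ |
| Contraction [5, 15] | $\mu$-strongly convex | Variance $\eta/\mu$ |
| Covariance recursion [3] | Least squares | Variance $\eta$ for linear functions |
| Theorems 1 and 2 | Smooth, exp-concave | Variance $\min\{\eta^2T,\eta+\eta^2\sqrt T\}$ for Lipschitz functions, optimal |
| Theorems 4 and 5 | Logistic, $T\le\eta^{-2}$ or $\mu\ge\eta$ | Gaussian marginals up to $O(\sqrt\eta)$, uniformly in $d$ and $\mu$ |

*Table 1: Fluctuation bounds for SGD, with $\alpha$ and $G$ treated as constants.*

**Related work.** Dieuleveut, Durmus and Bach [5] expanded the stationary mean and covariance under strong convexity. They left for future work the extension to self-concordant losses, of which the logistic loss is the main example. Merad and Gaïffas [15] proved concentration under strong convexity. Quantitative Gaussian approximations appear in [19, 17, 12]. To our knowledge, none of these results is uniform in both the dimension and the conditioning. Appendix A discusses further work and the origin of our tools.

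**Organization.** Section 2 gives the setting and Section 3 states the results. The proofs are in Appendices B–F.

## 2 Setup and Problem Statement

### 2.1 Stochastic Gradient Descent

Let $z_1,z_2,\dots$ be independent samples from a law $P$ on a standard Borel space. Write
$$f(\theta,z)=\ell(\theta,z)+\Omega(\theta),\qquad F(\theta)=\mathbb E f(\theta,z),$$
where $\ell$ is a loss and $\Omega$ is an optional regularizer. Let $\Pi$ be the projection onto a closed convex set $\mathcal K\subseteq\mathbb R^d$. From a deterministic $\theta_0\in\mathcal K$, SGD computes
$$\theta_t=\Pi\,\Phi_{z_t}(\theta_{t-1}),\qquad \Phi_z(\theta)=\theta-\eta\nabla f(\theta,z).$$
We write $|\cdot|$ for the Euclidean norm, $|w|_A^2=w^\top Aw$, and $W_1$ for the 1-Wasserstein distance between laws.

**Condition 1.** *The functions $\ell(\cdot,z)$ and $\Omega$ are convex and differentiable on $\mathbb R^d$. Each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz, and $\eta\beta\le1/2$. On $\mathcal K$ we have $|\nabla\ell(\theta,z)|\le G$.*

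Define
$$D_z(\theta,\theta')=\langle\nabla f(\theta,z)-\nabla f(\theta',z),\theta-\theta'\rangle\ge0,\qquad D=\mathbb E D_z .$$
Smooth convex functions satisfy the cocoercivity inequality $|\nabla f(\theta,z)-\nabla f(\theta',z)|^2\le\beta D_z(\theta,\theta')$. Hence
$$|\Phi_z(\theta)-\Phi_z(\theta')|^2\le|\theta-\theta'|^2-\eta D_z(\theta,\theta').\tag{1}$$

Let $\mu\in[0,\beta]$ be any number such that $D(\theta,\theta')\ge\mu|\theta-\theta'|^2$ on $\mathcal K$. The choice $\mu=0$ is always allowed. The *effective horizon* is
$$\tau=\min\{T,\ 1/(\eta\mu)\}.$$

### 2.2 Concentration

Replacing $z_t$ moves $\theta_t$ by at most $2\eta G$. By (1) and the Efron–Stein inequality, every 1-Lipschitz function $h$ therefore satisfies the classical bound
$$\operatorname{Var}h(\theta_T)\le2\eta^2G^2\sum_{j<T}(1-\eta\mu)^j\le2\eta^2G^2\tau.\tag{2}$$

**Problem statement.** Find the optimal replacement for (2) under the following condition.

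**Condition 2.** *There is $\alpha>0$ such that $\alpha\langle\nabla\ell(\theta,z),\theta-\theta'\rangle^2\le D_z(\theta,\theta')$ for all $\theta,\theta'\in\mathcal K$ and all $z$.*

**Losses satisfying the condition.** Condition 2 asks each loss to be curved only in the direction of its own gradient. If $e^{-\alpha_0\ell(\cdot,z)}$ is concave on a bounded $\mathcal K$, then [11, Lemma 3] gives
$$\ell(\theta',z)\ge\ell(\theta,z)+\langle\nabla\ell(\theta,z),\theta'-\theta\rangle+\alpha\langle\nabla\ell(\theta,z),\theta'-\theta\rangle^2$$
with $\alpha=\frac14\min\{\alpha_0,1/(4G\operatorname{diam}\mathcal K)\}$. Adding the convexity inequality at $\theta'$ yields Condition 2. For regression losses, $\alpha$ depends on the range of the predictions and labels, and not on the diameter of $\mathcal K$.

## 3 Fluctuations of the Iterates

We first treat general losses. We then turn to logistic regression, at finite times and in equilibrium.

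### 3.1 Exp-Concave Losses

**Overview of the method.** We run a second copy of SGD on data drawn from an arbitrary law $Q$, and use the squared distance between the two copies as a Lyapunov function. When the samples agree, its drift is negative by (1). Changing the sampling law adds a term of order $\eta$ and a term of order $\eta^2$. Condition 2 lets the negative drift absorb the first term, at a price linear in relative entropy. Only the second term is charged to total variation, and it produces a factor $\sqrt\tau$.

#### 3.1.1 Concentration Guarantees

Set
$$\gamma=1-\frac{\eta\mu}{8},\qquad \psi(u)=\frac{8\eta u}{\alpha}+16\eta^2G^2\sqrt{\tau u}.$$

**Theorem 1.** *Assume Conditions 1 and 2. Let $Q$ be a law on sequences of $T$ samples, with $k=\mathrm{KL}(Q\|P^{\otimes T})<\infty$. There is a coupling of the run $(\theta_t)$ driven by $P^{\otimes T}$ and the run $(\theta'_t)$ driven by $Q$, both started at $\theta_0$, such that for every $t\le T$,*
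$$\mathbb E|\theta_t-\theta_t'|^2+\frac\eta8\sum_{s=1}^t\gamma^{t-s}\,\mathbb E D(\theta_{s-1},\theta'_{s-1})\le\psi(k).\tag{3}$$
*Consequently, for every 1-Lipschitz $h$ and $u>0$,*
$$\mathbb P\big(|h(\theta_T)-\mathbb Eh(\theta_T)|>\sqrt{\psi(u)}\big)\le2e^{-u},$$
*and, for an absolute constant $C$,*
$$\operatorname{Var}h(\theta_T)\le C\min\{\eta^2G^2\tau,\ \eta/\alpha+\eta^2G^2\sqrt\tau\}.\tag{4}$$

In the case $\mu=0$, where $\tau=T$, no part of (4) can be improved.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $T\ge1$ and $\eta,\alpha,G>0$ with $\eta\alpha G^2\le1/2$, there are a least-squares problem satisfying Conditions 1 and 2 and a 1-Lipschitz $h$ such that*
$$\operatorname{Var}h(\theta_T)\ge c\min\{\eta^2G^2T,\ \eta/\alpha+\eta^2G^2\sqrt T\}.$$

For constant $\alpha$ and $G$, the worst-case variance thus has three phases. It grows linearly until $T\asymp\eta^{-1}$, stays of order $\eta$ until $T\asymp\eta^{-2}$, and then grows like $\sqrt T$.

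### 3.2 Logistic Regression

**The purpose.** The logistic loss satisfies Condition 2 only where predictions are bounded, yet SGD for this loss is normally run without projection. We show that projection is unnecessary, and we identify the shape of the fluctuations.

Let $z=(x,y)$ with $|x|\le1$ and $y\in\{0,1\}$. The joint law is otherwise arbitrary. There is no projection, and
$$f(\theta,z)=\log(1+e^{\langle x,\theta\rangle})-y\langle x,\theta\rangle+\tfrac\lambda2|\theta|^2,\qquad\lambda\in[0,1].$$
Write $\sigma(r)=1/(1+e^{-r})$ and $\Sigma=\mathbb E\,xx^\top$.

**Condition 3.** *The risk $F$ has a minimizer $\theta^*$, and $|\theta^*|,|\theta_0|\le R$. With $H=\nabla^2F(\theta^*)$ and $\mu_*=\lambda_{\min}(H)$, either $T\le\eta^{-2}$ or $\mu_*\ge\eta$.*

The last requirement says that $\tau_*=\min\{T,1/(\eta\mu_*)\}$ is at most $\eta^{-2}$. It holds for every data distribution if $\eta\le T^{-1/2}$, or if the weight decay satisfies $\lambda\ge\eta$.

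In Theorems 3–5 and their proofs, $C$ and $c$ denote positive constants that **depend only on $R$**. We assume throughout that $\eta\le\eta_0$ for a sufficiently small $\eta_0=\eta_0(R)$.

#### 3.2.1 Concentration and Approximation Guarantees

**Theorem 3.** *Assume Condition 3, and let $1\le u\le c/\eta$.*

*(a) For every 1-Lipschitz $h$,*
$$\mathbb P\big(|h(\theta_T)-\mathbb Eh(\theta_T)|>C\sqrt{\eta u}\big)\le3e^{-u},\qquad \mathbb E|h(\theta_T)-\mathbb Eh(\theta_T)|^3\le C\eta^{3/2}.$$

*(b) Suppose $\lambda=0$ and $T\le\eta^{-2}$. Let $\mathcal E=F\big(\frac1T\sum_{t=0}^{T-1}\theta_t\big)-F(\theta^*)$. Then*
$$\mathbb P\Big(\big|\sqrt{\mathcal E}-\mathbb E\sqrt{\mathcal E}\big|>C\sqrt{u/T}\Big)\le3e^{-u}.$$

Part (b) gives $\mathcal E\le2\,\mathbb E\mathcal E+Cu/T$ with probability at least $1-3e^{-u}$. For comparison, the tail bound of [2] that does not involve $\mu_*$ has a deviation term of order $\eta u$, which is $u/\sqrt T$ at the standard step size. Part (a) can fail when $\eta^2\tau_*$ is large; see Appendix C.

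Let $\vartheta_t=\vartheta_{t-1}-\eta\nabla F(\vartheta_{t-1})$, with $\vartheta_0=\theta_0$, be the path of deterministic gradient descent. Define
$$H_t=\nabla^2F(\vartheta_{t-1}),\qquad \xi_t=\nabla f(\vartheta_{t-1},z_t)-\nabla F(\vartheta_{t-1}),$$
$$\Gamma_0=0,\qquad\Gamma_t=(I-\eta H_t)\Gamma_{t-1}(I-\eta H_t)+\eta\operatorname{Cov}(\xi_t).$$

**Theorem 4.** *Assume Condition 3. Then $|\mathbb E\theta_T-\vartheta_T|\le C\eta^{3/2}\sqrt{\tau_*}$ and $\|\Gamma_T\|_{\rm op}\le C$. Moreover,*
$$\|\operatorname{Cov}(\theta_T)-\eta\Gamma_T\|_{\rm op}\le C\eta^{3/2},$$
*and for every unit vector $v$,*
$$W_1\Big(\frac{\langle v,\theta_T-\mathbb E\theta_T\rangle}{\sqrt\eta},\ \mathcal N(0,v^\top\Gamma_Tv)\Big)\le C\sqrt\eta.$$

### 3.3 The Stationary Distribution

**The purpose.** When $\mu_*\ge\eta$, the preceding bounds are uniform in $T$ and pass to equilibrium. There both the center and the covariance can be made explicit. Let $\Gamma$ solve
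$$H\Gamma+\Gamma H=\operatorname{Cov}\nabla f(\theta^*,z),$$
and let
$$\Delta=-\tfrac12H^{-1}\,\mathbb E\big[\sigma''(\langle x,\theta^*\rangle)\,(x^\top\Gamma x)\,x\big].$$
These are the first-order coefficients found in [5] for strongly convex problems. Our contribution is the uniform control of the remainders.

#### 3.3.1 Approximation Guarantees

**Theorem 5.** *Suppose $|\theta^*|\le R$ and $\mu_*\ge\eta$. Then SGD has a unique stationary law $\pi$. For $\theta\sim\pi$, the bounds of Theorem 3(a) hold, and*
$$|\Delta|_H\le C,\qquad|\mathbb E\theta-\theta^*-\eta\Delta|_H\le C\eta^{3/2},\qquad\|\operatorname{Cov}(\theta)-\eta\Gamma\|_{\rm op}\le C\eta^{3/2}.$$
*For every unit vector $v$,*
$$W_1\Big(\frac{\langle v,\theta-\theta^*-\eta\Delta\rangle}{\sqrt\eta},\ \mathcal N(0,v^\top\Gamma v)\Big)\le C\sqrt\eta.\tag{5}$$
*If the shift $\eta\Delta$ is omitted, the distance is at most $C\sqrt{\eta/\mu_*}$. This order is attained by well-specified problems with $d=2$, $R=1$ and arbitrarily small $\mu_*$.*

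## 4 Conclusion

Curvature along the sampled gradient suffices for SGD to concentrate, and Theorems 1 and 2 give the exact order of the worst-case variance. For logistic regression, the same inequality shows that the Gaussian description of SGD remains accurate far outside the well-conditioned regime.

The results have limits. The lower bound concerns $\mu=0$, and we do not know whether (4) is optimal for every $\mu>0$. The constants for logistic regression grow exponentially with $R$. The Gaussian approximation concerns one-dimensional marginals, and we have not determined how far beyond Condition 3 it extends.

## References

[1] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[2] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 2014.

[3] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

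[4] Z. Chen, S. Mou and S. T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[5] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

[6] H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 2004.

[7] M. Fathi and N. Frikha. Transport-entropy inequalities and deviation estimates for stochastic approximation schemes. *Electron. J. Probab.*, 2013.

[8] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[10] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

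[11] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[12] J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.

[15] I. Merad and S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. *Electron. J. Statist.*, 2025.

[16] G. Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.*, 1986.

[17] J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

[18] D. Shah, Q. Xie and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353, 2020.

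[19] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

[20] J. Zhang, C. Mao and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

# Appendices

## A Related Work

Noise and contraction acting along the same direction are known to give dimension-free bounds when the restoring force is linear. Examples are the covariance bounds for least squares [3] and the sub-Gaussian marginals of the self-balancing walk [1]. Theorem 1 covers nonlinear dynamics, projections and nonlinear test functions. Scaling limits at a fixed minimum with degenerate Hessian are studied in [20]. That question differs from ours, which asks for uniformity over a class of problems.

Sequential coupling and the passage from transport inequalities to concentration are due to Marton [14]. Transport inequalities for contracting chains, diffusions and stochastic approximation appear in [6, 7]. Their quadratic-cost versions start from Gaussian noise, or from a quadratic-cost inequality for each step. We assume neither.

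Carrying a drift inequality over to a perturbed sampling law, at a price in total variation, is a technique used for Markov decision processes in [18, Lemma 4]. Our Lemma 1 pays that price on the second-order term only. The localization in Lemma 3 follows Hajek's exponential drift method [9] and uses the self-concordance of the logistic loss, as in [2]. The second example in Appendix C adapts the classical Lipschitz function with fluctuations $n^{1/4}$ on the discrete cube [13].

## B Proof of Theorem 1

The main step is a drift inequality under a change of the sampling law.

**Lemma 1.** *Let $\theta,\theta'\in\mathcal K$. Let $P'$ be a law with $k=\mathrm{KL}(P'\|P)<\infty$, and let $(z,z')$ be a maximal coupling of $P$ and $P'$. Then*
$$\mathbb E|\Phi_z(\theta)-\Phi_{z'}(\theta')|^2\le|\theta-\theta'|^2-\frac\eta4D(\theta,\theta')+\frac{8\eta k}{\alpha}+4\sqrt2\,\eta^2G^2\sqrt k.$$

We use Marton's argument in the following form.

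**Lemma 2.** *Let $X$ be a bounded function of $(z_1,\dots,z_T)$ and let $\phi$ be nondecreasing. Suppose $|\mathbb E_QX-\mathbb EX|\le\phi(\mathrm{KL}(Q\|P^{\otimes T}))$ whenever the divergence is finite. Then $\mathbb P(|X-\mathbb EX|>\phi(u))\le2e^{-u}$ for all $u>0$.*

Construct the coupling one step at a time. Given both pasts, draw $(z_s,z'_s)$ from the maximal coupling of $P$ and the conditional law $Q_s(\cdot\mid z'_1,\dots,z'_{s-1})$. The two sequences then have laws $P^{\otimes T}$ and $Q$. Put $k_s=\mathbb E\,\mathrm{KL}(Q_s\|P)$, so that $\sum_sk_s=k$ by the chain rule.

Let $e_s=\mathbb E|\theta_s-\theta'_s|^2$. Apply Lemma 1 conditionally, and use $D(\theta,\theta')\ge\mu|\theta-\theta'|^2$ on half of its negative term. Since $\Pi$ is nonexpansive, Jensen's inequality gives
$$e_s+\frac\eta8\mathbb ED(\theta_{s-1},\theta'_{s-1})\le\gamma e_{s-1}+\frac{8\eta k_s}\alpha+4\sqrt2\,\eta^2G^2\sqrt{k_s}.$$
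Multiply by $\gamma^{t-s}$ and sum over $s\le t$. We have $e_0=0$ and $\sum_s\gamma^{2(t-s)}\le8\tau$. By Cauchy–Schwarz, $\sum_s\gamma^{t-s}\sqrt{k_s}\le\sqrt{8\tau k}$. This proves (3).

For 1-Lipschitz $h$, inequality (3) gives $|\mathbb E_Qh(\theta_T)-\mathbb Eh(\theta_T)|\le\sqrt{\psi(k)}$. Lemma 2 yields the tail bound. Integrating it and combining with (2) proves (4). ∎

### B.1 Proof of Lemma 1

Write $w=\theta-\theta'$ and
$$\delta_z=\nabla f(\theta,z)-\nabla f(\theta',z),\qquad g_z=\tfrac12\big(\nabla\ell(\theta,z)+\nabla\ell(\theta',z)\big).$$
Then
$$\nabla f(\theta,z)-\nabla f(\theta',z')=\tfrac12(\delta_z+\delta_{z'})+(g_z-g_{z'}).$$
The squared norm of this vector is at most $|\delta_z|^2+|\delta_{z'}|^2+8G^2\mathbf 1\{z\ne z'\}$. Cocoercivity and $\eta\beta\le1/2$ therefore give
$$|\Phi_z(\theta)-\Phi_{z'}(\theta')|^2\le|w|^2-\frac\eta2(D_z+D_{z'})-2\eta\langle w,g_z-g_{z'}\rangle+8\eta^2G^2\mathbf 1\{z\ne z'\}.\tag{6}$$

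Let $q=dP'/dP$ and $A=\int D_z\,(1+q)\,dP$, so that $A\ge D(\theta,\theta')$. Condition 2, applied at both $\theta$ and $\theta'$, gives $\langle w,g_z\rangle^2\le D_z/\alpha$. The standard comparison of Hellinger distance with relative entropy gives
$$\int\frac{(1-q)^2}{1+q}\,dP\le2\int(1-\sqrt q)^2\,dP\le2k.$$
By Cauchy–Schwarz,
$$2\big|\mathbb E\langle w,g_z-g_{z'}\rangle\big|=2\Big|\int\langle w,g_z\rangle(1-q)\,dP\Big|\le2\sqrt{\frac{2kA}\alpha}\le\frac A4+\frac{8k}\alpha.$$
Finally, $\mathbb P(z\ne z')\le\sqrt{k/2}$ by Pinsker's inequality. Taking expectations in (6) completes the proof. ∎

### B.2 Proof of Lemma 2

Suppose the event $B=\{X-\mathbb EX>\phi(u)\}$ has probability at least $e^{-u}$. The conditional law $Q=P^{\otimes T}(\cdot\mid B)$ has divergence $\log(1/\mathbb P(B))\le u$, while $\mathbb E_QX-\mathbb EX>\phi(u)$. This is a contradiction. The same argument applies to $-X$. ∎

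## C Proof of Theorem 2

Put $\nu=\alpha G^2$. Let $z=(i,y)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. Take $\Omega=0$, $\theta_0=0$ and
$$\ell(\theta,z)=\frac\nu2\Big(\theta^{(i)}-\frac{Gy}{2\nu}\Big)^2,\qquad\mathcal K=\Big[-\frac G{2\nu},\frac G{2\nu}\Big]^d,$$
where $\theta^{(i)}$ is the $i$th coordinate. Condition 1 holds with $\beta=\nu$. Condition 2 holds because $D_z=\alpha G^2(\theta^{(i)}-\theta'^{(i)})^2$. With $s=\eta G/2$, the update is
$$\theta^{(i)}\leftarrow(1-\eta\nu)\theta^{(i)}+sy,$$
which never leaves $\mathcal K$.

**Case 1: $d=1$.** Since $1-\eta\nu\ge e^{-2\eta\nu}$,
$$\operatorname{Var}\theta_T=s^2\sum_{j<T}(1-\eta\nu)^{2j}\ge e^{-4}s^2\min\Big\{T,\frac1{\eta\nu}\Big\}\ge c\min\Big\{\eta^2G^2T,\frac\eta\alpha\Big\}.$$

**Case 2: $d=T^2$.** Let $h$ be the distance to the set $\mathcal A=\{\theta\in s\mathbb Z^d:\sum_i\theta^{(i)}\le0\}$. Let $S=\sum_{t\le T}y_t$.

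With probability at least $1/2$, independently of the labels, the sampled indices are distinct. On this event $\theta_T\in s\mathbb Z^d$ and its coordinates sum to $sS$. If $S\le0$, then $h(\theta_T)=0$. If $S>0$, then every $\theta'\in\mathcal A$ satisfies
$$|\theta_T-\theta'|^2\ge s\|\theta_T-\theta'\|_1\ge s^2S.$$
We have $\mathbb P(S\le0)\ge1/2$, and the Paley–Zygmund inequality gives $\mathbb P(S\ge\sqrt T/2)\ge3/32$. Comparing two independent copies of $h(\theta_T)$,
$$\operatorname{Var}h(\theta_T)\ge\frac14\cdot\frac3{64}\cdot\frac{s^2\sqrt T}2\ge c\,\eta^2G^2\sqrt T.$$
The larger of the two lower bounds proves the theorem. ∎

Case 2 also applies, with $s=\eta/2$, to unregularized logistic regression with uniform one-hot features and fair labels. There $\theta^*=\theta_0=0$ and $\tau_*=T$, so the variance is at least $c\eta\sqrt{\eta^2\tau_*}$. Theorem 3(a) therefore requires $\eta^2\tau_*=O(1)$.

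## D Proof of Theorem 3

Let $\mathcal K$ be the ball of radius $2R+131$ around $\theta^*$, and put $a=\sigma'(3R+131)$. On $\mathcal K$,
$$D_z(\theta,\theta')\ge a\langle x,\theta-\theta'\rangle^2,\qquad\nabla^2F\succeq a\Sigma+\lambda I\succeq a\mu_*I.\tag{7}$$
Conditions 1 and 2 thus hold on $\mathcal K$ with $G=1$, $\beta=5/4$ and $\alpha=a$, and we may take $\mu=a\mu_*$. Since $\tau\le\tau_*/a\le C\eta^{-2}$,
$$\psi(u)\le C\eta(1+u).\tag{8}$$

Let $\tilde\theta_t$ be SGD projected onto $\mathcal K$, with the same initial point and data as the unprojected run $\theta_t$.

**Lemma 3.** *Under Condition 3, for every $t\le T$,*
$$\mathbb Ee^{|\theta_t-\theta^*|}\le e^{2R+130},\qquad\|\theta_t-\tilde\theta_t\|_{L^2}\le e^{-c/\eta}.$$

**Part (a).** Theorem 1 and (8) give the tail bound for $h(\tilde\theta_T)$, with probability $2e^{-u}$. The centered variables $h(\theta_T)-\mathbb Eh(\theta_T)$ and $h(\tilde\theta_T)-\mathbb Eh(\tilde\theta_T)$ differ by at most $e^{-c/\eta}$ in $L^2$. By Chebyshev's inequality, they differ by more than $\eta$ with probability at most $\eta^{-2}e^{-2c/\eta}\le e^{-u}$. This proves the tail bound.

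For the third moment, integrate the tail up to $u=c/\eta$. The remaining event has probability at most $3e^{-c/\eta}$. Its contribution is $O(\eta^{3/2})$ by Cauchy–Schwarz, because Lemma 3 bounds the sixth moment.

**Part (b).** Write $\mathcal R=F-F(\theta^*)$. For all $\theta,w$ and all real $s$,
$$0\le\mathcal R(\theta+sw)\le\mathcal R(\theta)+s\langle\nabla F(\theta),w\rangle+\tfrac{s^2}8|w|_\Sigma^2.$$
The quadratic on the right is nonnegative, so $|\langle\nabla F(\theta),w\rangle|\le2\sqrt{\mathcal R(\theta)/8}\,|w|_\Sigma$. Taking $s=1$ shows that $\sqrt{\mathcal R}$ is $8^{-1/2}$-Lipschitz with respect to $|\cdot|_\Sigma$.

Apply (3) to the projected chain, this time with $\mu=0$. Then $\gamma=1$, and (8) still holds because $T\le\eta^{-2}$. By (7) and convexity,
$$\mathbb E\Big|\frac1T\sum_{t=0}^{T-1}(\tilde\theta_t-\tilde\theta'_t)\Big|_\Sigma^2\le\frac{8\psi(k)}{a\eta T}\le\frac{C(1+k)}T.$$
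Lemma 2 gives the claim for the projected chain. It transfers to the unprojected chain as in part (a), since $\eta\le T^{-1/2}$. ∎

### D.1 Proof of Lemma 3

**A drift inequality.** Fix the current iterate $\theta$. Put $w=\theta-\theta^*$ and $V=\sqrt{1+|w|^2}$, and let $w^+,V^+$ be their values after one step. Write
$$r=\langle x,w\rangle,\qquad s=\sigma'(\langle x,\theta^*\rangle),\qquad n=\langle w,\nabla f(\theta^*,z)\rangle.$$
Since $\nabla F(\theta^*)=0$, the vector $\nabla f(\theta^*,z)$ equals $(\sigma(\langle x,\theta^*\rangle)-y)x$ minus its mean. Its norm is therefore at most 2, and $\mathbb En=0$ and $\mathbb En^2\le\mathbb Er^2$. By cocoercivity,
$$|w^+|^2\le|w|^2-\eta D_z(\theta,\theta^*)-2\eta n+8\eta^2.$$
The inequality $|\sigma''|\le\sigma'$ gives
$$D_z(\theta,\theta^*)\ge s|r|(1-e^{-|r|})+\lambda|w|^2\ge\frac{sr^2}{2V}+\lambda|w|^2.$$
By concavity of the square root,
$$V^+-V\le-\eta Y-\frac{\eta\lambda|w|^2}{2V}+\frac{4\eta^2}V,\qquad Y=\frac{sr^2}{4V^2}+\frac nV.$$

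Here $|Y|\le3$ and $\mathbb EY^2\le3\,\mathbb Er^2/V^2$, while $s\ge\sigma'(R)$. Take $\kappa=\sigma'(R)/24$. From $e^{-\kappa Y}\le1-\kappa Y+\kappa^2Y^2$ we obtain
$$\mathbb Ee^{-\kappa Y}\le\exp\Big(-\frac{\kappa\,\mathbb E[sr^2]}{8V^2}\Big).$$
Since $\mathbb E[sr^2]+\lambda|w|^2=|w|_H^2\ge\mu_*|w|^2$, it follows that
$$\mathbb E\,e^{\kappa(V^+-V)/\eta}\le\exp\Big(\frac{4\kappa\eta}V-\frac{\kappa\mu_*|w|^2}{8V^2}\Big).\tag{9}$$

**The exponential moment.** Let $M_t=\mathbb Ee^{\kappa V_t/\eta}$, and note that $V_0\le2R+1$. If $T\le\eta^{-2}$, then (9) gives $M_t\le e^{\kappa(V_0+4)/\eta}$.

If instead $\mu_*\ge\eta$, the right side of (9) is at most $e^{-\kappa\eta/32}$ whenever $V\ge128$. Hence
$$M_t\le e^{-\kappa\eta/32}M_{t-1}+e^{128\kappa/\eta+4\kappa\eta},$$
so $M_t\le M_0+C\eta^{-1}e^{128\kappa/\eta}$. In both cases, for $\eta\le\eta_0$,
$$M_t\le e^{\kappa(2R+130)/\eta}.\tag{10}$$
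As $\kappa/\eta\ge1$, Jensen's inequality gives the first claim.

**Comparison with the projected chain.** Let $\varepsilon=\max_{t\le T}\|\theta_t-\Pi\theta_t\|_{L^2}$. We have $|\theta_t-\Pi\theta_t|\le(V_t-2R-131)_+$, so (10) gives $\varepsilon^2\le2(\eta/\kappa)^2e^{-\kappa/\eta}$. Both $\Pi$ and $\Phi_z$ are nonexpansive, and therefore
$$|\Pi\theta_t-\tilde\theta_t|\le|\theta_{t-1}-\Pi\theta_{t-1}|+|\Phi_{z_t}(\Pi\theta_{t-1})-\Phi_{z_t}(\tilde\theta_{t-1})|.$$
By (1),
$$\|\Pi\theta_t-\tilde\theta_t\|_{L^2}\le\varepsilon+\sqrt{1-\eta\mu}\,\|\Pi\theta_{t-1}-\tilde\theta_{t-1}\|_{L^2}.$$
It follows that $\|\theta_t-\tilde\theta_t\|_{L^2}\le(2\tau+1)\varepsilon\le e^{-c/\eta}$. ∎

## E Proof of Theorem 4

We keep the notation of Appendix D, with $\mu=a\mu_*$. The symbol $\mathbb E_x$ denotes integration over an independent feature vector. Let $m_t=\mathbb E\theta_t$. Both $m_t$ and $\vartheta_t$ lie in $\mathcal K$, by Lemma 3 and by nonexpansiveness of gradient descent respectively.

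**The mean.** For each fixed $x$, Theorem 3(a) and Taylor's formula give
$$|\mathbb E\sigma(\langle x,\theta_t\rangle)-\sigma(\langle x,m_t\rangle)|\le C\eta.$$
Thus $b_t=\mathbb E\nabla F(\theta_t)-\nabla F(m_t)$ satisfies $|\langle w,b_t\rangle|\le C\eta|w|_\Sigma$ for every $w$. The difference $e_t=m_t-\vartheta_t$ obeys
$$e_{t+1}=e_t-\eta\big(\nabla F(m_t)-\nabla F(\vartheta_t)+b_t\big).$$
By cocoercivity, and then by (7),
$$|e_{t+1}|^2\le|e_t|^2-\eta D(m_t,\vartheta_t)+C\eta^2|e_t|_\Sigma+C\eta^4\le(1-\eta\mu/2)|e_t|^2+C\eta^3.$$
Hence $|e_t|^2\le C\eta^3\tau_*\le C\eta$, which proves the first claim. Together with Theorem 3(a) and Lemma 3, this gives, for all fixed $|x|\le1$ and $t\le T$,
$$\mathbb E\langle x,\theta_t-\vartheta_t\rangle^2+\mathbb E\langle x,\tilde\theta_t-\vartheta_t\rangle^2\le C\eta.\tag{11}$$

**Linearization.** Define deterministic vectors by $p_T=v$ and $p_{t-1}=(I-\eta H_t)p_t$. By (7),
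$$|p_{t-1}|^2\le|p_t|^2-\eta|p_t|_{H_t}^2\le\gamma|p_t|^2-\frac{\eta a}2|p_t|_\Sigma^2.$$
Dividing by $\gamma^{T-t+1}$ and summing gives
$$|p_t|^2\le\gamma^{T-t},\qquad\eta\sum_{t=1}^T\gamma^{-(T-t)}|p_t|_\Sigma^2\le\frac2a.\tag{12}$$

Set
$$\zeta_t=\nabla f(\theta_{t-1},z_t)-\nabla F(\theta_{t-1})-\xi_t,$$
$$\rho_t(\theta)=\nabla F(\theta)-\nabla F(\vartheta_{t-1})-H_t(\theta-\vartheta_{t-1}).$$
Then
$$\theta_t-\vartheta_t=(I-\eta H_t)(\theta_{t-1}-\vartheta_{t-1})-\eta\big(\xi_t+\zeta_t+\rho_t(\theta_{t-1})\big).$$
Consequently $\langle v,\theta_T-\vartheta_T\rangle=-(L+M+N)$, where
$$L=\eta\sum_t\langle p_t,\xi_t\rangle,\qquad M=\eta\sum_t\langle p_t,\zeta_t\rangle,\qquad N=\eta\sum_t\langle p_t,\rho_t(\theta_{t-1})\rangle.$$

The term $L$ is a sum of independent centered variables, each bounded by $2\eta$. Its variance is $\eta\,v^\top\Gamma_Tv$. Since $\operatorname{Cov}(\xi_t)\preceq\Sigma$, inequality (12) gives $\|\Gamma_T\|_{\rm op}\le2/a$.

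The term $M$ is a sum of martingale differences. As $x_t$ is independent of $\theta_{t-1}$, inequalities (11) and (12) give
$$\mathbb EM^2\le\eta^2\sum_t\mathbb E\big[\langle p_t,x_t\rangle^2\langle x_t,\theta_{t-1}-\vartheta_{t-1}\rangle^2\big]\le C\eta^3\sum_t|p_t|_\Sigma^2\le C\eta^2.$$

Bounding $N$ term by term gives only $O(\sqrt\eta)$, which is the scale of $L$. Its fluctuations are much smaller.

**Lemma 4.** $\operatorname{Var}N\le C\eta^2$.

Subtracting expectations, we conclude that
$$\big\|\langle v,\theta_T-m_T\rangle+L\big\|_{L^2}\le C\eta.\tag{13}$$
Since $\|L\|_{L^2}\le C\sqrt\eta$, this proves the covariance bound.

Finally, independent centered variables $X_t$ with total variance $s^2>0$ satisfy [8]
$$W_1\Big(\sum_tX_t,\ \mathcal N(0,s^2)\Big)\le s^{-2}\sum_t\mathbb E|X_t|^3.$$
For $-L$ the right side is at most $2\eta$, and the case of zero variance is trivial. Combining this with (13) and dividing by $\sqrt\eta$ completes the proof. ∎

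### E.1 Proof of Lemma 4

Let $\tilde N$ be defined like $N$, with $\tilde\theta$ in place of $\theta$. Each $\rho_t$ is 1-Lipschitz, and $\sum_t|p_t|\le16\tau$ by (12). Lemma 3 gives
$$\|N-\tilde N\|_{L^2}\le16\eta\tau e^{-c/\eta}\le C\eta.$$
It therefore suffices to bound the variance of $\tilde N$.

Let $Q$ have divergence $k$, and take the coupling $(\tilde\theta,\tilde\theta')$ of Theorem 1. Write
$$w_t=\tilde\theta_t-\tilde\theta'_t,\qquad J_t(x)=|\langle x,\tilde\theta_t-\vartheta_t\rangle|+|\langle x,w_t\rangle|.$$
By (3), (8) and (11), every fixed $x$ satisfies $\mathbb EJ_t(x)^2\le C\eta(1+k)$. Moreover,
$$\rho_t(\theta)-\rho_t(\theta')=\mathbb E_x\Big[x\int_{\langle x,\theta'\rangle}^{\langle x,\theta\rangle}\big(\sigma'(r)-\sigma'(\langle x,\vartheta_{t-1}\rangle)\big)\,dr\Big].$$
Using $|\sigma''|\le1$ and then Cauchy–Schwarz,
$$\begin{aligned}
|\mathbb E_Q\tilde N-\mathbb E\tilde N|
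&\le\eta\sum_t\mathbb E\,\mathbb E_x\big[|\langle x,w_{t-1}\rangle|\,|\langle x,p_t\rangle|\,J_{t-1}(x)\big]\\
&\le\Big(\eta\sum_t\gamma^{T-t}\,\mathbb E|w_{t-1}|_\Sigma^2\Big)^{1/2}\Big(C\eta(1+k)\cdot\eta\sum_t\gamma^{-(T-t)}|p_t|_\Sigma^2\Big)^{1/2}.
\end{aligned}$$
By (3) and (7), the first factor is at most $\sqrt{8\psi(k)/a}$. By (12), the second is at most $C\sqrt{\eta(1+k)}$. By (8), their product is at most $C\eta(1+k)$.

Lemma 2 now gives
$$\mathbb P\big(|\tilde N-\mathbb E\tilde N|>C\eta(1+u)\big)\le2e^{-u}\qquad\text{for all }u>0.$$
Integrating this tail proves the lemma. ∎

## F Proof of Theorem 5

**Existence and uniqueness.** Start the chain at $\theta_0=\theta^*$. Condition 3 holds for every $T$, so the laws of $\theta_t$ are tight by Lemma 3. The chain is Feller, and hence has a stationary law $\pi$.

Run a second chain $\theta'_t$ on the same data from any fixed point. By (1), the distance $|\theta_t-\theta'_t|$ is nonincreasing and $\sum_t\mathbb ED(\theta_t,\theta'_t)<\infty$. Since $\mu_*>0$, the risk $F$ is strongly convex on every ball. Therefore, for every $r$,
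$$\mathbb E\big[|\theta_t-\theta'_t|^2\,\mathbf 1\{|\theta_t|\le r\}\big]\to0.$$
By tightness, $\theta_t-\theta'_t\to0$ in probability. Averaging over $\theta'_0\sim\pi$ shows that the law of $\theta_t$ converges to $\pi$, which is thus unique. All moments converge by Lemma 3, so the bounds of Theorems 3(a) and 4 pass to the limit.

**The covariance.** Here $\vartheta_t=\theta^*$ for all $t$. The matrices $\Gamma_t$ converge to the solution of
$$H\Gamma_\infty+\Gamma_\infty H=\operatorname{Cov}\nabla f(\theta^*,z)+\eta H\Gamma_\infty H,$$
and $\|\Gamma_\infty\|_{\rm op}\le C$. It follows that
$$0\preceq\Gamma_\infty-\Gamma=\eta\int_0^\infty e^{-sH}H\Gamma_\infty He^{-sH}\,ds\preceq\frac\eta2\|\Gamma_\infty\|_{\rm op}H\preceq C\eta I.\tag{14}$$
Together with Theorem 4, this gives the covariance bound and $\|\Gamma\|_{\rm op}\le C$.

**The mean.** Since $H\succeq a\Sigma$, every square-integrable function $q$ satisfies
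$$\big|H^{-1}\mathbb E_x[q(x)x]\big|_H=\sup_{|w|_H\le1}\mathbb E_x\big[q(x)\langle x,w\rangle\big]\le C\|q\|_{L^2}.\tag{15}$$
In particular, $|\Delta|_H\le C$.

Let $b=\mathbb E\theta-\theta^*$. Theorem 4 gives $|b|\le C\sqrt\eta$. With Theorem 3(a), this yields $\mathbb E|\langle x,\theta-\theta^*\rangle|^3\le C\eta^{3/2}$ for every fixed $x$. Stationarity gives $\mathbb E\nabla F(\theta)=0$. By Taylor's formula at $\theta^*$, this equation reads $Hb=-\mathbb E_x[q(x)x]$, where
$$q(x)=\tfrac12\sigma''(\langle x,\theta^*\rangle)\big(x^\top\operatorname{Cov}(\theta)x+\langle x,b\rangle^2\big)+O(\eta^{3/2})$$
uniformly in $x$.

Since $|q|\le C\eta$, inequality (15) gives $|b|_H\le C\eta$. Therefore
$$\|\langle x,b\rangle^2\|_{L^2}\le|b|\,|b|_\Sigma\le C\eta^{3/2}.$$
By the covariance bound, $q$ is then within $C\eta^{3/2}$ of $\frac\eta2\sigma''(\langle x,\theta^*\rangle)\,x^\top\Gamma x$ in $L^2$. A second application of (15) gives $|b-\eta\Delta|_H\le C\eta^{3/2}$.

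**The Gaussian approximation.** Theorem 4 gives (5) with $b$ in place of $\eta\Delta$ and $\Gamma_\infty$ in place of $\Gamma$. Changing the center costs
$$\frac{|b-\eta\Delta|}{\sqrt\eta}\le\frac{C\eta}{\sqrt{\mu_*}}\le C\sqrt\eta.$$
By (14), changing the variance costs at most $C\sqrt\eta$. This proves (5). Omitting the shift costs a further $\sqrt\eta\,|\Delta|\le C\sqrt{\eta/\mu_*}$.

**Sharpness.** Take $\lambda=0$, $\theta^*=(1,0)$ and $0<\epsilon\le1/2$. Let $x$ be uniform on $\{(1,0),(\frac12,\epsilon)\}$, and let $\mathbb P(y=1\mid x)=\sigma(\langle x,\theta^*\rangle)$. Then $c\epsilon^2\le\mu_*\le\epsilon^2$. Also $\operatorname{Cov}\nabla f(\theta^*,z)=H$, so $\Gamma=I/2$.

The two feature vectors are linearly independent, and $\sigma''(r)/\sigma'(r)=-\tanh(r/2)$. The equation defining $\Delta$ thus reduces to
$$\langle x,\Delta\rangle=\tfrac14|x|^2\tanh\big(\langle x,\theta^*\rangle/2\big)$$
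for each of the two vectors. Solving for the second coordinate,
$$\epsilon\Delta^{(2)}=\tfrac14\big(\tfrac14+\epsilon^2\big)\tanh\tfrac14-\tfrac18\tanh\tfrac12\le-\tfrac1{50}.$$
For $\eta\le\min\{\eta_0,\mu_*\}$, we obtain
$$|b^{(2)}|\ge\frac{c\eta-C\eta^{3/2}}{\sqrt{\mu_*}}\ge\frac{c\eta}{2\sqrt{\mu_*}}.$$
The $W_1$ distance between two laws is at least the difference of their means. With $v=(0,1)$, the distance without the shift is therefore at least a constant times $\sqrt{\eta/\mu_*}$. ∎
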